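# Finitely many regional counts can identify a Poisson/gamma random field model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We show that the joint distribution of finitely many regional counts can determine an entire continuous Poisson/gamma random field model, including the intensity inside each region. The baseline intensity is an arbitrary unknown positive function. The latent field may have any unknown inhomogeneous Lévy measure that is absolutely continuous in location and spread over a neighbourhood of the study area. For Matérn kernels in two or more dimensions, with range and order unknown in a compact set, identification is exact once the regions meeting one ball are smaller than a fixed positive size. For the steady-state diffusion kernel in the plane no condition on size is needed: seven suitably separated regions suffice, and hence so does any lattice of at least 5 × 5 quadrats. For the Gaussian kernel identification fails on lattices of every mesh. Given independent replicates from an identified gamma model, posteriors under compactly supported priors are consistent for the whole surface, and log-linear submodels can be estimated at the root-$n$ rate at almost every parameter value. Nonparametric rates are at best logarithmic.

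*Some key words:* Change of support; Cox process; Disaggregation; Ecological inference; Identifiability; Inverse problem; Lévy process; Matérn kernel.

## 1. INTRODUCTION

Cases of a disease or individuals of a species are often reported only as totals for counties or quadrats, although the scientific questions concern particular places. How much of the point-level mechanism can be learned from the totals? This is the change of support problem (Gotway & Young, 2002), and in the simplest models the answer is discouraging. The distribution of $J$ regional counts from a Poisson process reveals $J$ integrals of the intensity. That of $J$ regional averages of a Gaussian field reveals a mean vector and a covariance matrix. No amount of replication adds to these finite lists.

Continuous surfaces are nevertheless fitted to such data, usually by means of a latent Gaussian field (Li et al., 2012; Diggle et al., 2013; Wilson & Wakefield, 2020). Detail within regions then comes from a smoothness model, from covariates, or from boundaries that change over time (Taylor, Andrade-Pacheco & Sturrock, 2018; Ripstein, Brown & Stafford, 2026).

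Wolpert & Ickstadt (1998) built the intensity instead by smoothing an inhomogeneous gamma or other Lévy random measure with a kernel. One motive was to have a single continuous model underlying counts at every level of aggregation; Best, Ickstadt & Wolpert (2000) exploit this property, and Brix (1999) and Møller (2003) develop the resulting class of processes. Wolpert & Ickstadt also suggested reading the latent measure as a field of diffusing nutrients, with spatially varying shape and scale. Their construction passes from the continuous model to the counts, and leaves open whether one can pass back.

In this paper we prove that one can. Under the conditions of § 3, the distribution of the counts on one fixed finite partition determines the baseline intensity, the Lévy measure and the kernel parameters, apart from one constant that has no effect on the point process. In the gamma case three unknown functions of location are thus recovered from the distribution of finitely many integers. No smoothness, stationarity or covariate is required. We know of no earlier result in which the distribution of counts on a fixed finite partition identifies an unrestricted intensity surface.

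The reason is that each atom of the latent measure contributes to all regions at once, in proportions that depend on its location. The counts reveal which vectors of proportions occur, but not the locations that produced them. We show that this unlabelled set of vectors can be labelled in only one way, although the map from locations to vectors itself depends on the unknown intensity.

Several ingredients have precedents. Non-Gaussian sources reveal the columns of a mixing matrix up to scale and order (Kagan, Linnik & Rao, 1973, Ch. 10), and Lemma 1 is a continuous version of that principle. With a continuum of sources, scale and order become an unknown function and an unknown relabelling of space, and removing them is the work of this paper. Dertinger et al. (2009) use fluctuations of independent sources to improve resolution in microscopy. Lassas, Liimatainen & Salo (2020) locate points through the values taken there by all solutions of an elliptic equation. Bal & Uhlmann (2013) recover such an equation from finitely many suitably chosen solutions observed at known locations. Here there are finitely many functions, they cannot be chosen, and the locations are unknown. The dimension count in Lemma A4 goes back to Segre (1907).

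Section 2 sets out the model and reduces the question to a geometric one. The two identification theorems are in § 3, and their consequences for inference in § 4. Section 5 gives an application and two counterexamples, and § 6 discusses what remains open. The proofs are collected in an Appendix.

## 2. POISSON/GAMMA RANDOM FIELDS OBSERVED ON REGIONS

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be bounded and open, and partition it into Borel regions $A_1,\dots,A_J$ of positive Lebesgue measure. Let $\Gamma=\sum_m u_m\delta_{s_m}$, where the pairs $(u_m,s_m)$ form a Poisson process on $(0,\infty)\times\mathbb R^d$ with mean measure $\nu(du,ds)$. The model is

$$
\Lambda(dx)=w(dx)\int k^\theta(x-s)\,\Gamma(ds),\qquad N(dx)\mid\Gamma\sim{\rm Po}\{\Lambda(dx)\},\tag{2·1}
$$

and only $Y=\{N(A_1),\dots,N(A_J)\}$ is observed. The gamma random field with shape density $\alpha(s)$ and inverse scale $\beta(s)$ has Lévy measure $\nu(du,ds)=\alpha(s)u^{-1}e^{-\beta(s)u}\,du\,ds$.

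For $\theta=(\kappa,\gamma)\in(0,\infty)^2$, the kernel is the density of a diffusion run for a gamma-distributed time,

$$
k^\theta(x)=\int_0^\infty(4\pi t)^{-d/2}e^{-|x|^2/(4t)}\,{\rm Ga}(dt;\gamma,\kappa^{-2}).\tag{2·2}
$$

Its Fourier transform is $(1+|\xi|^2/\kappa^2)^{-\gamma}$, and it is proportional to the Matérn function $|x|^\eta K_\eta(\kappa|x|)$ with $\eta=\gamma-d/2$. These are the kernels of the stochastic partial differential equation approach to spatial statistics (Whittle, 1954; Lindgren, Rue & Lindström, 2011; Bolin, 2014).

Write $w_j$ for the restriction of $w$ to $A_j$, and put

$$
F_j(s)=(k^\theta*w_j)(s),\qquad F=(F_1,\dots,F_J),\qquad F_+=\sum_jF_j .
$$

Each $F_j$ is positive and almost everywhere finite. A *model* is a triple $(\theta,w,\nu)$ satisfying the following conditions.

*Condition 1.* The measure $w$ has a positive integrable density $w(x)$ on $\mathcal X$.

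*Condition 2.* We have $\nu(du,ds)=\nu_s(du)\,ds$, where $\nu_s\ne0$ for almost every $s$ in some open set $\mathcal S$ containing the closure of $\mathcal X$. Moreover $\int\min\{1,uF_+(s)\}\,\nu(du,ds)<\infty$, so that the counts are finite.

Multiplying $w$ by a constant and dividing $\Gamma$ by the same constant leaves (2·1) unchanged. Two models are *equivalent* if they have the same $\theta$ and differ only in this way. Equivalent models give the same point process, and hence the same distribution of counts on every partition.

Consider a second model, whose ingredients carry a tilde. Call $(s,\tilde s)$ a *match*, with *factor* $c>0$, if $F(s)$ is finite and $\tilde F(\tilde s)=cF(s)$. Null sets below are Lebesgue null sets.

LEMMA 1. *Suppose that two models give the same distribution of $Y$. Then the image of $\nu$ under $(u,s)\mapsto uF(s)$ equals the image of $\tilde\nu$ under $(u,s)\mapsto u\tilde F(s)$. For any null set $Z$, almost every $s\in\mathcal S$ has a match $(s,\tilde s)$ with $\tilde s\notin Z$.*

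LEMMA 2. *Suppose in addition that $\tilde\theta=\theta$, and that there are a null set $Z$ and a constant $c$ such that every match with $s,\tilde s\notin Z$ has $\tilde s=s$ and factor $c$. Then the models are equivalent.*

## 3. IDENTIFICATION

### 3·1. *General Matérn kernels*

THEOREM 1. *Let $d\ge2$, let $\Theta\subset(0,\infty)^2$ be compact and let $D\subset\mathcal X$ be an open ball. There is an $\varepsilon>0$, depending only on $d$, $\Theta$ and the radius of $D$, with the following property. If every region meeting $D$ has diameter at most $\varepsilon$, then any two models with kernel parameters in $\Theta$ that give the same distribution of $Y$ are equivalent.*

Small regions obviously give approximate information about the part of the map that they cover. Theorem 1 says that at a fixed positive mesh the information becomes exact, at all finer scales and over the whole map. The part of $\mathcal X$ not covered by the small regions may be a single region. The threshold does not depend on $w$ or $\nu$, however rough they are.

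The proof shows first that, on a fine mesh, matches within a smaller ball form the graph of a smooth map close to the identity. If this map were not a similarity, its rescaled deviation from one would converge, as the mesh shrinks, to a nonzero solution of a linear functional equation. That equation has no such solution. The lack of smoothness of the kernel at the origin supplies the compactness needed for this argument.

### 3·2. *The diffusion kernel in the plane*

For $d=2$ and $\gamma=1$ the kernel is $\kappa^2K_0(\kappa|x|)/(2\pi)$, and

$$
(1-\kappa^{-2}\Delta)F_j=w_j.\tag{3·1}
$$

This kernel is the equilibrium concentration of a substance that diffuses from a point source and decays at a constant rate. With homogeneous sources of finite variance it yields the covariance function of Whittle (1954). Here the condition on the partition is explicit, and no region need be small.

THEOREM 2. *Let $d=2$. Suppose that seven of the regions have pairwise disjoint closed convex hulls, and that no line meets the interiors of four of these hulls. Then any two models with $\gamma=\tilde\gamma=1$ and arbitrary $\kappa,\tilde\kappa>0$ that give the same distribution of $Y$ are equivalent.*

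*Remark 1.* The two points of a match lie in at most two of the seven hulls. For at least five indices, therefore, both $F_j$ and $\tilde F_j$ solve the homogeneous form of (3·1) near the relevant point, and five solutions determine the local geometry. Nothing is assumed about the other regions.

## 4. INFERENCE FROM REPEATED COUNTS

Suppose that $Y_1,\dots,Y_n$ are independent copies of $Y$, such as counts from well separated periods. In this section $\Gamma$ is a gamma field on a fixed bounded $\mathcal S$. We take $\log w$ continuous on the closure of $\mathcal X$, take $\log\alpha$ and $\log\beta$ continuous on the closure of $\mathcal S$, and normalise by $w(\mathcal X)=1$. The parameter $\vartheta=(\theta,\log w,\log\alpha,\log\beta)$ carries the supremum norm. The two corollaries assume that the partition and the permitted values of $\theta$ are as in Theorem 1 or Theorem 2.

COROLLARY 1. *Let the prior for $\vartheta$ have compact support containing the true value $\vartheta_0$. Then the posterior probability of every neighbourhood of $\vartheta_0$ tends to one almost surely.*

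COROLLARY 2. *Let $\phi$ range over a compact convex subset of $\mathbb R^p$ with nonempty interior. Suppose that $\phi\mapsto\vartheta$ is one-to-one, and affine apart from the normalising constant of $w$. Let $\hat\phi$ minimise the $\ell^2$ distance between the probability function of $Y$ and the empirical probability function. Then $\hat\phi-\phi=O_p(n^{-1/2})$ for almost every $\phi$.*

Corollary 2 places no bound on $p$ in terms of $J$. Nonparametric recovery is much slower, because fine detail is carried by rare large clusters.

PROPOSITION 1. *Fix any partition and any $\theta$, $\alpha$ and $\beta$ as above. Let $\mathcal W$ consist of the normalised densities whose logarithms have Lipschitz constant at most one. There is a $c>0$ such that, for all large $n$, every estimator $\hat w$ satisfies*

$$
\sup_{w\in\mathcal W}{\rm pr}_w\{\|\hat w-w\|_\infty\ge c(\log n)^{-J/d}\}\ge\tfrac14 .
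$$

## 5. EXAMPLES

### 5·1. *Example: A lattice of quadrats*

Wolpert & Ickstadt (1998, § 5·3) aggregate trees on a 6 × 6 lattice of square quadrats. On any such lattice of size at least 5 × 5, consider the nine quadrats in rows and columns 1, 3 and 5. Their closures are disjoint. A line whose slope is at most one in absolute value meets the interior of at most one of them in each column, and a steeper line meets at most one in each row. Any seven of the nine therefore satisfy Theorem 2, whatever the quadrat size.

Now let $w(x)\propto\exp\{\phi C(x)\}$, where the nonconstant bounded covariate $C$ repeats the same pattern in every quadrat. In a Poisson regression for the quadrat counts, $\phi$ is confounded with the intercept. In model (2·1) with the diffusion kernel it is identified, even when $\kappa$, $\alpha(s)$ and $\beta(s)$ are all unknown.

### 5·2. *Example: The Gaussian kernel*

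Replace (2·2) by the kernel $\exp(-|x|^2/\sigma^2)$, and take a gamma field on a bounded $\mathcal S$. Suppose that the regions are translates $A_j=x_j+A$ of one cube. For a positive bounded function $g$ on $A$, put $w(x)=\exp(|x|^2/\sigma^2)g(x-x_j)$ on $A_j$. Then

$$
F_j(s)=\exp\{(2x_j\cdot s-|s|^2)/\sigma^2\}\,G(s),\qquad G(s)=\int_A\exp(2y\cdot s/\sigma^2)g(y)\,dy.
$$

The distribution of $Y$ depends only on $\alpha$ and $F/\beta$. It is therefore unchanged if $g$ is replaced by any other such $\tilde g$, and $\beta$ by $\beta\tilde G/G$.

The mean intensity of $N$ is $w(x)$ times a positive analytic function, so the two point processes differ if $\tilde g/g$ is a nonconstant step function. Both theorems thus fail for the Gaussian kernel, however fine the lattice.

### 5·3. *Example: A gap in the sources*

Return to the kernel of § 3·2, and suppose, contrary to Condition 2, that $\nu_s=0$ on an open disc $O\subset A_1$. If $w$ is bounded away from zero on $O$, add to it $(1-\kappa^{-2}\Delta)\psi$ for a sufficiently small nonzero $\psi\in C_c^\infty(O)$. By (3·1) this alters $F$ only on $O$, and so leaves the distribution of $Y$ unchanged. The requirement that sources be spread over the study area cannot therefore be dropped.

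## 6. DISCUSSION

Poisson/gamma models were designed to be coherent under aggregation. Theorems 1 and 2 show that, for the kernels and partitions they cover, aggregation is also invertible at the level of distributions. The spatial random effects, often treated as a nuisance in ecological regression, are what carry the information about the interiors of regions.

There are two practical limits. First, the results concern the distribution of the counts, so using them requires replication, and they do not recover the locations of individual events. Secondly, they rely on the kernel belonging to the stated family. Section 5·2 shows that this choice matters, and Proposition 1 shows that the prior will remain influential for fine detail at any realistic sample size.

Several questions are left open. The threshold in Theorem 1 comes from a compactness argument, and we have no numerical value for it. We do not know whether a condition free of region sizes suffices for every Matérn kernel, or whether seven is the least number in Theorem 2. Nor have we proved an upper bound to accompany Proposition 1.

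## APPENDIX

### *Proofs*

*Properties of the kernel.* Write $k=k^\theta$ and $\ell=\log k$, and let $\ell'$ be the radial derivative. Smooth means infinitely differentiable, and $H^r$ is the usual Sobolev space on $\mathbb R^d$.

By (2·2), $\ell'<0$ and $k$ is real analytic in $(x,\theta)$ for $x\neq0$. All derivatives of $k$ decay exponentially, locally uniformly in $\theta$. The map $\theta\mapsto k^\theta$ is real analytic into $L^1$, because the mixing density is. Neither $k$ nor $\ell$ extends smoothly across the origin, since the Fourier transform decays only polynomially.

If $R$ is a similarity of ratio $\tilde\kappa/\kappa$, and $R\mu$ is the image of a measure $\mu$, then

$$
(k^{(\kappa,\gamma)}*R\mu)(Rs)=(\kappa/\tilde\kappa)^d\,(k^{(\tilde\kappa,\gamma)}*\mu)(s).\tag{A·1}
$$

We use repeatedly that a real analytic function on a connected open set vanishes either identically or only on a null set.

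LEMMA A1. *If $\mu$ is a compactly supported distribution and $k*\mu=0$ on a neighbourhood of its support, then $\mu=0$.*

*Proof.* Off the support $k*\mu$ is analytic, and each component of the complement meets the neighbourhood. Hence $k*\mu=0$ everywhere. The Fourier transform of $k$ has no zeros. □

*Proof of Lemma 1.* For $z\in[0,1]^J$,

$$
E\prod_j(1-z_j)^{N(A_j)}=E\exp\Big\{-\sum_jz_j\Lambda(A_j)\Big\}=\exp\Big[-\int\{1-e^{-uz\cdot F(s)}\}\,\nu(du,ds)\Big].
$$

By analytic continuation the distribution of $Y$ determines that of the infinitely divisible vector $\{\Lambda(A_j)\}$. The Lévy measure of this vector is unique (Sato, 1999, Theorem 8.1), which gives the first assertion.

By Lusin's theorem, almost all of $\mathbb R^d$ is covered by countably many compact sets that avoid $Z$ and on each of which $\tilde F$ is finite and continuous. The positive multiples of the values of $\tilde F$ on these sets form a $\sigma$-compact cone carrying the common Lévy measure. By Condition 2, $F(s)$ lies in this cone for almost every $s\in\mathcal S$. □

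*Proof of Lemma 2.* Lemma 1 gives $\tilde F=cF$ almost everywhere on $\mathcal S$, so $\tilde w=cw$ by Lemma A1. After passing to an equivalent model we have $\tilde F=F$ everywhere. Enlarge $Z$ to a Borel null set containing the points where $F$ is not finite. The hypothesis now says that $(u,s)\mapsto uF(s)$ is one-to-one for $s\notin Z$. A one-to-one Borel map sends Borel sets to Borel sets, so equality of the image measures gives $\tilde\nu=\nu$. □

*Preliminaries for Theorem 1.* Compactify $\mathbb R^d$ by a sphere at infinity, using near that sphere the coordinates $s=\omega/t$, with $|\omega|=1$ and $t\ge0$. Formula 9.6.23 of Abramowitz & Stegun (1964) gives

$$
K_\eta(z)\propto z^{-1/2}e^{-z}\int_0^\infty e^{-v}\{v+v^2/(2z)\}^{|\eta|-1/2}\,dv .
$$

Consequently

$$
\ell(r)=-\kappa r+(\eta-\tfrac12)\log r+\rho(1/r),\tag{A·2}
$$

where $\rho$ is smooth on $[0,\infty)$ with derivatives continuous in $\theta$. For bounded $x$ it follows that $\ell(s-x)-\ell(s)$ is smooth in $(\omega,t)$ up to $t=0$, and equals

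$$
\kappa\,\omega\cdot x-t\big[\tfrac12\kappa\{|x|^2-(\omega\cdot x)^2\}+(\eta-\tfrac12)\,\omega\cdot x\big]+O(t^2).\tag{A·3}
$$

Let $g_s(x)=\ell(s-x)$, regarded as a function of $x$ modulo additive constants. By (A·3) this extends to $s$ at infinity, where $g_s(x)=\kappa\,\omega\cdot x$. Each $g_s$ is analytic except at $x=s$, where it is not smooth.

Suppose that $\theta_n\to\theta$, and that $p_n$ and $q_n$ are probability measures whose supports shrink to $x$ and $y$. Then

$$
\log(k^{\theta_n}*p_n)(s)-\log(k^{\theta_n}*q_n)(s)\to g_s(x)-g_s(y),\tag{A·4}
$$

with all derivatives in $s$, locally uniformly on the compactification minus $\{x,y\}$.

LEMMA A2. *For every $s_0$, finite or infinite, any open ball contains points $y_0,\dots,y_d$, different from $s_0$, such that $\Psi(s)=\{g_s(y_i)-g_s(y_0)\}_{i=1}^d$ has nonsingular derivative at $s_0$.*

*Proof.* Otherwise the derivative of $g_s(y)$ at $s_0$ in some nonzero direction $v$ is constant in $y$ on the ball. By analyticity it is constant on $\mathbb R^d\setminus\{s_0\}$. For finite $s_0$ this derivative is $v\cdot\nabla\ell(s_0-y)$, which is odd in $s_0-y$ and not identically zero. For infinite $s_0$ use (A·3). Since $d\ge2$, the quadratic term forces the $t$-component of $v$ to vanish, and the linear term then forces the $\omega$-component to vanish. □

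LEMMA A3. *Let $k_n=k^{\theta_n}$ with $\theta_n\to\theta$, and let $\mu_n$ be finite signed measures whose supports shrink to $x$. Suppose that $|\int\psi\,(k_n*\mu_n)|\le C\|\psi\|_{C^1}$ for all $\psi\in C_c^\infty(O)$, where $O$ is a fixed ball centred at $x$. Then $\mu_n$ is bounded in $H^{-r}$ for some $r$.*

*Proof.* Fix $r_0>d/2+1$ and put $M_n=\|k_n*\mu_n\|_{H^{-r_0}}$. With $r=r_0+2\sup\gamma_n$ we have $\|\mu_n\|_{H^{-r}}=O(M_n)$, so it suffices to bound $M_n$.

Suppose that $M_n\to\infty$ along a subsequence. We may assume that $\mu_n/M_n$ converges weakly in $H^{-r}$ to some $\mu$ supported in $\{x\}$. Take $\chi\in C_c^\infty(O)$ equal to one near $x$. By hypothesis, $\chi(k_n*\mu_n)/M_n\to0$ in $H^{-r_0}$.

For $s$ in the support of $1-\chi$, the functions $k_n(s-\cdot)$ converge smoothly on a fixed neighbourhood of $x$, with derivatives exponentially small in $|s|$. Dominated convergence gives $(1-\chi)(k_n*\mu_n)/M_n\to(1-\chi)(k*\mu)$ in $L^2$.

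Thus $k_n*\mu_n/M_n$ converges in norm in $H^{-r_0}$. Its limit $k*\mu$ has norm one and vanishes near $x$, contradicting Lemma A1. □

*Proof of Theorem 1.* Centre $D$ at the origin. If the theorem is false, there is a sequence of inequivalent pairs of models with equal count distributions, for which the largest diameter of a region meeting $D$ tends to zero. The study area may vary along the sequence. We may assume that $\theta_n\to\theta$ and $\tilde\theta_n\to\tilde\theta$. We show that the pairs are equivalent for large $n$.

*Step 1: matches approach the diagonal.* Along any subsequence, let matches $(s_n,\tilde s_n)$ converge to $(s,\tilde s)$, with $s\in D$ and $\tilde s$ possibly infinite. Choose $z\in D\setminus\{s,\tilde s\}$. By Lemma 1 there are matches $(z_n,\tilde z_n)$ converging, along a further subsequence, to some $(z,\tilde z)$.

The cross-ratio $F_i(s_n)F_j(z_n)/\{F_j(s_n)F_i(z_n)\}$ equals its counterpart in the second model, and is unchanged when each $w_j$ is normalised to mass one. Apply (A·4) to the regions containing two points of $D$. This shows that

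$$
g_s-g_z-\tilde g_{\tilde s}+\tilde g_{\tilde z}\quad\text{is constant on }D\setminus\{s,z,\tilde s,\tilde z\}.\tag{A·5}
$$

The singularities at $s$ and $z$ must cancel, so $\{\tilde s,\tilde z\}=\{s,z\}$. Since $z\ne\tilde s$, we obtain $\tilde s=s$.

Now put $h=\tilde\ell-\ell$ and take $z=-s\ne0$ in (A·5). Differentiating at the origin gives $\nabla h(s)=\nabla h(-s)=-\nabla h(s)$. So $h$ is constant on $D\setminus\{0\}$, and hence on $\mathbb R^d\setminus\{0\}$. Both kernels are probability densities, so $\tilde\theta=\theta$.

*Step 2: matches form a smooth graph.* For $x\in D$, let $A$ be the region containing $x$ in the $n$th partition, and put

$$
p_{n,x}=w_n|_A/w_n(A),\qquad q_{n,x}=\tilde w_n|_A/w_n(A).
$$

Choose $y_0,\dots,y_d\in D$ by Lemma A2 with $s_0=0$. Rescale the second model so that $q_{n,y_0}$ has mass one. Step 1 and (A·4), applied to a sequence of matches converging to a point of $D\setminus\{x,y_0\}$, show that the mass of $q_{n,x}$ tends to one for every $x$.

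Define

$$
\Psi_n=\{\log(k_n*p_{n,y_i})-\log(k_n*p_{n,y_0})\}_{i=1}^d ,
$$

and define $\tilde\Psi_n$ likewise from $\tilde k_n$ and the $q_{n,y_i}$. On a small closed ball $U\subset D$ about the origin, both converge smoothly to the embedding $\Psi$. Let $B$ be the concentric open ball of half the radius. For large $n$, $T_n=\tilde\Psi_n^{-1}\circ\Psi_n$ is defined on the closure $\bar B$ and converges smoothly to the identity. The function

$$
b_n=\log(\tilde k_n*q_{n,y_0})\circ T_n-\log(k_n*p_{n,y_0})
$$

converges smoothly to zero.

By Step 1, for large $n$ every match with $s\in\bar B$ has $\tilde s\in U$. It therefore has $\tilde s=T_ns$ and factor $e^{b_n(s)}$. By Lemma 1, almost everywhere on $B$ and for every $x\in D$,

$$
(\tilde k_n*q_{n,x})\circ T_n=e^{b_n}(k_n*p_{n,x}).\tag{A·6}
$$

By polar decomposition there are similarities $R_n$ of ratio $\tilde\kappa_n/\kappa_n$, tending to the identity, such that $R_nT_n$ fixes the origin and has symmetric derivative there. Replace $T_n$ by $R_nT_n$, $\tilde k_n$ by $k^{(\kappa_n,\tilde\gamma_n)}$, $b_n$ by $b_n-b_n(0)$, and $q_{n,x}$ by $c_nR_nq_{n,x}$. By (A·1), equation (A·6) is preserved for suitable constants $c_n\to1$. We now have

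$$
T_n(0)=0,\qquad \nabla T_n(0)\ \text{symmetric},\qquad b_n(0)=0.\tag{A·7}
$$

Put

$$
\delta_n=\|T_n-{\rm id}\|_{C^1(\bar B)}+\|b_n\|_{C(\bar B)}+|\tilde\gamma_n-\gamma_n|,
$$

so that $\delta_n\to0$. Steps 3–5 show that $\delta_n=0$ for all large $n$. Suppose instead that $\delta_n>0$ along a subsequence.

*Step 3: compactness.* Fix $x\in B$ and put $\mu_{n,x}=(q_{n,x}-p_{n,x})/\delta_n$. For smooth $\psi$ supported in a fixed compact subset of $B$, and for large $n$, a change of variables in (A·6) gives

$$
\int\psi\,(\tilde k_n*\mu_{n,x})=\int_B\psi_n\,(k_n*p_{n,x})-\int\psi\,\Big(\frac{\tilde k_n-k_n}{\delta_n}*p_{n,x}\Big),\tag{A·8}
$$

where $\psi_n=\{(\psi\circ T_n)\,e^{b_n}\det\nabla T_n-\psi\}/\delta_n$. We have $\|\psi_n\|_\infty\le C\|\psi\|_{C^1}$, and both convolutions on the right are bounded in $L^1$. By Lemma A3, $\mu_{n,x}$ is bounded in some $H^{-r}$. Since its support shrinks to $x$,

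$$
\tilde k_n*q_{n,x}-k_n*p_{n,x}=\delta_n\,\tilde k_n*\mu_{n,x}+(\tilde k_n-k_n)*p_{n,x}=O(\delta_n)\tag{A·9}
$$

in every $C^m$ norm on compact subsets of $\mathbb R^d\setminus\{x\}$.

For any $s_0\in\bar B$, use Lemma A2 to choose new points $y_0,\dots,y_d$, this time inside $B$, and form $\Psi_n$ and $\tilde\Psi_n$ from them. By (A·6) and continuity, $\tilde\Psi_n\circ T_n=\Psi_n$ on $\bar B$ near $s_0$. There

$$
T_n-{\rm id}=\tilde\Psi_n^{-1}\circ\Psi_n-\tilde\Psi_n^{-1}\circ\tilde\Psi_n ,
$$

which by (A·9) is $O(\delta_n)$ in every $C^m$ norm. The same bound for $b_n$ follows from (A·6) with $x=y_0$. Finitely many such neighbourhoods cover $\bar B$.

By the Arzelà–Ascoli theorem we may therefore assume that

$$
(T_n-{\rm id})/\delta_n\to V,\qquad b_n/\delta_n\to b,\qquad(\tilde\gamma_n-\gamma_n)/\delta_n\to\tau,
$$

the first two smoothly on $\bar B$. By the definition of $\delta_n$, the triple $(V,b,\tau)$ is not zero.

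*Step 4: the limiting equation.* For fixed $x\in B$, a weak subsequential limit of $\mu_{n,x}$ is supported in $\{x\}$. It is therefore a constant-coefficient differential operator $P_x$ applied to the unit mass at $x$. Let a dot denote $\partial/\partial\gamma$. Since $\psi_n\to{\rm div}(\psi V)+b\psi$ uniformly, (A·8) yields

$$
\{P_x+V(x)\cdot\nabla\}k(s-x)=b(s)k(s-x)-\{V(s)-V(x)\}\cdot\nabla k(s-x)-\tau\dot k(s-x)
$$

as distributions in $s\in B$.

With $z=s-x$, the right side is a combination, with smooth coefficients, of $k$, $\dot k$ and the $z_i\partial_jk$. Their Fourier transforms are $O(|\xi|^{-2\gamma}\log|\xi|)$ at infinity, so they lie in $H^{r_1}$ for $r_1=2\gamma-(d+1)/2$. The left side is smooth and exponentially decaying away from $x$, so it too lies in $H^{r_1}$. Its Fourier transform shows that this is impossible if $P_x+V(x)\cdot\nabla$ has positive order. That operator is thus a constant $a(x)$. Dividing by $k$ gives, for distinct $s,x\in B$,

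$$
\{V(s)-V(x)\}\cdot\nabla\ell(s-x)+\tau\dot\ell(s-x)=b(s)-a(x).
$$

The left side is symmetric in $s$ and $x$, so $a+b$ is constant. Hence

$$
\{V(s)-V(x)\}\cdot\nabla\ell(s-x)+\tau\dot\ell(s-x)=b(s)+b(x)+{\rm const}.\tag{A·10}
$$

*Step 5: solution of the limiting equation.* Apply $\partial/\partial s_i+\partial/\partial x_i$ to (A·10). With $W=\partial_iV$ and $f=\partial_ib$,

$$
\{W(s)-W(x)\}\cdot\nabla\ell(s-x)=f(s)+f(x).\tag{A·11}
$$

Suppose that $f\neq0$ at some point. Restrict to a line through it, parameterised by signed distance $t$ from that point, and let $u$ be the component of $W$ along the line. For small $|t|$ and small $h>0$,

$$
u(t+h)-u(t-h)=m(h)\{f(t+h)+f(t-h)\},\qquad m(h)=1/\ell'(2h).
$$

Thus $m$ extends near zero to a smooth odd function, $m(h)=m_1h+m_3h^3+O(h^5)$. The terms of order $h$ give $u'=m_1f$, and $m_1\ne0$ because $m$ is not identically zero. The terms of order $h^3$ give $f''=\zeta f$ with $\zeta=-3m_3/m_1$. Solving these equations,

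$$
m(h)=m_1\zeta^{-1/2}\tanh(\zeta^{1/2}h),
$$

interpreted as a linear function if $\zeta=0$ and as a tangent if $\zeta<0$.

Now $m$ is analytic on $(0,\infty)$ and tends to $-1/\kappa$. So $\zeta>0$, and the limit is approached exponentially fast. By (A·2), $\ell'(r)=-\kappa+(\eta-\frac12)/r+O(r^{-2})$, which forces $\eta=\frac12$. But then $k\propto e^{-\kappa r}$ and $m$ is a nonzero constant, contradicting $m(0+)=0$. Hence $f=0$ for every $i$, and $b=0$ by (A·7).

Equation (A·11) now reads $\{W(s)-W(x)\}\cdot(s-x)=0$, so the symmetric part $S$ of $\nabla V$ is constant. Since

$$
\partial_i\partial_jV_l=\partial_iS_{jl}+\partial_jS_{il}-\partial_lS_{ij}=0,
$$

(A·7) gives $V(s)=Ss$. By (A·10), $z\cdot Sz$ depends only on $|z|$, so $S=\lambda I$.

It follows that $\lambda z\cdot\nabla k+\tau\dot k$ is a constant multiple of $k$ on a punctured ball, and by analyticity for all $z\ne0$. Use $z\cdot\nabla k=\kappa\,\partial k/\partial\kappa-d\,k$ and take Fourier transforms. Then

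$$
2\gamma\lambda|\xi|^2/(\kappa^2+|\xi|^2)-\tau\log(1+|\xi|^2/\kappa^2)
$$

is constant, so $\tau=\lambda=0$. This contradicts Step 3, and so $\delta_n=0$ for all large $n$.

*Step 6: from the ball to the whole map.* Let $B_0$ be concentric with $B$ and of half its radius. For large $n$ we have $\tilde\gamma_n=\gamma_n$, and (A·6) and Lemma A1 give $q_{n,x}=p_{n,x}$ for every $x\in B_0$.

By Condition 1, $w_n$ and $\tilde w_n$ have the same support on each region. So $R_n$ maps that support onto itself, for each region meeting $B_0$, and fixes the centre of its smallest enclosing ball. For large $n$ these centres include $d+1$ affinely independent points. Hence $R_n$ is the identity and $\tilde\theta_n=\theta_n$. After rescaling, $\tilde F_j=F_j$ everywhere for all regions meeting $B_0$.

Suppose that for infinitely many $n$ there is a match with $s_n\ne\tilde s_n$. Pass to limits $s$ and $\tilde s$, possibly infinite. By (A·4), $g_s-g_{\tilde s}$ is constant on $B_0\setminus\{s,\tilde s\}$, and hence on $\mathbb R^d\setminus\{s,\tilde s\}$. Comparing singularities, or linear functions if both points are infinite, gives $s=\tilde s$.

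Apply Lemma A2 at $s$ with points $y_i\in B_0$. The corresponding maps $\Psi_n$ converge in $C^1$ near $s$, so for large $n$ they are one-to-one on a fixed neighbourhood of $s$. This contradicts $\Psi_n(s_n)=\Psi_n(\tilde s_n)$. For large $n$, therefore, every match has $\tilde s=s$ and factor one, and Lemma 2 shows that the models are equivalent. □

*Preliminaries for Theorem 2.* Number the seven regions $1,\dots,7$. Let $B_j$ be the convex hull of the support of $w_j$, which is the same in both models. These hulls inherit the hypotheses of the theorem. For $I\subset\{1,\dots,7\}$ with $|I|\ge5$, put $F_I=(F_j)_{j\in I}$ and $\Omega_I=\mathbb R^2\setminus\bigcup_{j\in I}B_j$. The set $\Omega_I$ is connected, and on it $F_I$ is analytic with $\Delta F_I=\kappa^2F_I$.

LEMMA A4. *The vectors $F_I$, $\partial_1F_I$, $\partial_2F_I$, $\partial_1^2F_I$ and $\partial_1\partial_2F_I$ are linearly independent outside a relatively closed null subset of $\Omega_I$.*

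*Proof.* We first show that the functions $F_j$, $j\in I$, are linearly independent on $\Omega_I$. Suppose that $\sum c_jF_j=0$ there. Take $\chi\in C_c^\infty$ equal to one near $B_i$ and zero near the other hulls. Then $(1-\kappa^{-2}\Delta)(\chi e^{\kappa x_1})$ is supported in $\Omega_I$. Integrating it against $\sum c_jF_j$ and using (3·1) gives $c_i\int e^{\kappa x_1}w_i(dx)=0$, so $c_i=0$.

If the lemma fails, the five vectors are dependent everywhere, by analyticity. On a disc where their rank is constant there is a nontrivial relation among them with smooth coefficients. Put $\partial=(\partial_1-i\partial_2)/2$. Every component $u$ of $F_I$ then satisfies

$$
4\partial\bar\partial u=\kappa^2u,\qquad a\,\partial^2u+\bar a\,\bar\partial^2u+b\,\partial u+\bar b\,\bar\partial u+cu=0,
$$

with $(a,b,c)\ne0$ and $c$ real. If $a$ vanishes identically, then $b\ne0$ because $u>0$, and applying $\partial_1$ gives a relation of the same form with $b$ in place of $a$. So we may assume that $a\ne0$ on a smaller disc.

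The relation expresses $\bar\partial^2u$ linearly in terms of $v=(u,\partial u,\bar\partial u,\partial^2u)$. Applying $\partial$ to it and using the first equation does the same for $\partial^3u$. Thus both first derivatives of $v$ are linear functions of $v$. Since $|I|\geq5$, some nontrivial complex combination of the $F_j$ has $v=0$ at the centre of the disc. By uniqueness for linear differential equations it vanishes on the disc, and hence on $\Omega_I$. This is a contradiction. □

*Proof of Theorem 2.* Let $Z$ be the union of the null sets of Lemma A4, over all $I$ and both models.

*Step 1: matches lie on analytic graphs.* To a match with $s,\tilde s\notin Z$ attach the set $I=\{j\le7:s\notin B_j,\ \tilde s\notin B_j\}$. Then $|I|\ge5$, and $|I|\ge6$ if $s$ lies in none of the hulls. By Lemma A4, $P_I=F_I/\sum_{j\in I}F_j$ is an immersion near $s$, and $\tilde P_I$ is an immersion near $\tilde s$.

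For each $I$, cover the points where the conclusion of Lemma A4 holds by countably many discs $U$ for the first model and $\tilde U$ for the second. Choose them so that the conclusion holds throughout each disc, and so that on each $\tilde U$ some pair $\Pi\tilde P_I$ of coordinates of $\tilde P_I$ is a chart. A match in $U\times\tilde U$ must then satisfy $\tilde s=Ts$, where $T=(\Pi\tilde P_I)^{-1}\circ\Pi P_I$ is analytic on an open subset of $U$.

On each component of that subset, either the points $s$ for which $(s,Ts)$ is a match form a null set, or $\tilde P_I\circ T=P_I$ identically. Add the null sets to $Z$. All matches outside $Z$ now lie on countably many graphs, each over a connected open set on which

$$
F_I=f\cdot(\tilde F_I\circ T).\tag{A·12}
$$

Here $f$ is positive and analytic, and $T$ is a local diffeomorphism because $P_I$ is an immersion.

*Step 2: each graph is a similarity.* Let $M$ be the Jacobian matrix of $T$. Applying $\Delta-\kappa^2$ to (A·12) gives

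$$
f\sum_{i,l}(MM^{\rm T})_{il}\,\partial_i\partial_l\tilde F_I+\sum_i(f\Delta T+2M\nabla f)_i\,\partial_i\tilde F_I+(\Delta f-\kappa^2f)\tilde F_I=0,
$$

with $\tilde F_I$ and its derivatives evaluated at $Ts$. By Lemma A4, every linear relation among these vectors is a multiple of $\Delta\tilde F_I-\tilde\kappa^2\tilde F_I=0$. Hence, for some positive function $\lambda$,

$$
MM^{\rm T}=\lambda I_2,\qquad f\Delta T+2M\nabla f=0,\qquad\Delta f-\kappa^2f=-\lambda\tilde\kappa^2f .
$$

The first equation makes $T$ holomorphic or antiholomorphic, so $\Delta T=0$. The second then makes $f$ constant, and the third gives $\lambda=\kappa^2/\tilde\kappa^2$. Thus $T$ extends to a similarity of the plane of ratio $\kappa/\tilde\kappa$.

*Step 3: there is only one similarity.* Let $z_j$ minimise the strictly convex function

$$
y\mapsto\int I_0(\kappa|x-y|)\,w_j(dx),
$$

where $I_0$ is the modified Bessel function, and define $\tilde z_j$ from $\tilde\kappa$ and $\tilde w_j$. Setting the gradient to zero exhibits $z_j$ as the mean of a probability measure equivalent to $w_j$. It therefore lies in the interior of $B_j$, and no four of the $z_j$ are collinear.

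Take a graph from Step 1 and an index $j\in I$. The complement of the union of two compact convex sets in the plane is connected. So $F_j=f\cdot(\tilde F_j\circ T)$ everywhere outside $B_j\cup T^{-1}B_j$. By (A·1) this says that $k*\mu$ has compact support, where

$$
\mu=w_j-f(\tilde\kappa/\kappa)^2\,T^{-1}\tilde w_j .
$$

Since $\mu=(1-\kappa^{-2}\Delta)(k*\mu)$, integration by parts shows that $\int h\,d\mu=0$ whenever $\Delta h=\kappa^2h$ on the whole plane. Taking $h(x)=I_0(\kappa|x-y|)$ for every $y$ gives $Tz_j=\tilde z_j$.

The open set $\mathcal S\setminus\bigcup_{j\le7}B_j$ is nonempty, since $\mathcal S$ contains a neighbourhood of each extreme point of $B_1$. By Lemma 1, some graph therefore has $|I|\ge6$. It shares at least four indices with any other graph. The two similarities agree at the corresponding noncollinear points $z_j$, and so coincide. The constants $f$ coincide too, by the identity for a common index far from the hulls. Hence all matches outside $Z$ have $\tilde s=Ts$ and factor $1/f$, for a single $T$ and $f$.

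*Step 4: the similarity is the identity.* By Lemma 1, $F=f\cdot(\tilde F\circ T)$ almost everywhere on $\mathcal S$. Applying $1-\kappa^{-2}\Delta$ shows that $w_j$ is proportional to the restriction of $T^{-1}\tilde w_j$ to $\mathcal S$. Therefore $TB_j\subset B_j$ for $j\le7$.

The map $T$ can neither increase the diameter of $B_1$ nor decrease the distance from $B_1$ to $B_2$, so it is an isometry and $\tilde\kappa=\kappa$. Comparing areas gives $TB_j=B_j$. Thus $T$ fixes the centroids of the seven hulls, which are not collinear, and is the identity. Lemma 2 completes the proof. □

*Proof of Corollary 1.* For $m\in\{0,1,\dots\}^J\setminus\{0\}$ put $|m|=\sum m_j$, and let $Z_m$ be the number of atoms of $\Gamma$ that contribute the count vector $m$. Then $Y=\sum mZ_m$, and the $Z_m$ are independent Poisson variables with means

$$
\lambda_m=\frac{(|m|-1)!}{\prod_jm_j!}\int_{\mathcal S}\alpha(s)\prod_j\pi_j(s)^{m_j}\,ds,\qquad\pi_j=\frac{F_j}{\beta+F_+}.\tag{A·13}
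$$

Moreover $\sum\lambda_m=\int\alpha\log(1+F_+/\beta)$ and $\sum|m|\lambda_m=\int\alpha F_+/\beta<\infty$.

Each $\log\pi_j$ depends continuously on $\vartheta$ in the supremum norm. As $\vartheta\to\vartheta_0$, therefore, $|\log(\lambda_m^0/\lambda_m)|\le(1+|m|)\,o(1)$ uniformly in $m$. The Kullback–Leibler divergence between the distributions of $Y$ is at most

$$
\sum_m\{\lambda_m^0\log(\lambda_m^0/\lambda_m)-\lambda_m^0+\lambda_m\},
$$

which tends to zero.

The prior thus charges every Kullback–Leibler neighbourhood of the true distribution. By the theorem of Schwartz (1965), the posterior then concentrates almost surely on every weak neighbourhood of that distribution. The map from $\vartheta$ to the distribution of $Y$ is continuous, and is one-to-one by Theorem 1 or 2. On the compact support of the prior its inverse is continuous. □

*Proof of Corollary 2.* Each probability $p_\phi(y)$ is $\exp(-\sum\lambda_m)$ times a polynomial in finitely many $\lambda_m$, and so is analytic in $\phi$. Let $r$ be the greatest dimension, over interior points, of the span of the gradients $\nabla p_\phi(y)$.

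Suppose that $r<p$, and choose $r$ probabilities with independent gradients at a point where $r$ is attained. Their common level set is locally a manifold of positive dimension, along which every $p_\phi(y)$ is constant. This contradicts identification. Hence some $p$ of the probabilities have a Jacobian determinant that is nonzero somewhere, and so almost everywhere.

If $\hat p$ is the empirical probability function, then

$$
\|p_{\hat\phi}-p_\phi\|_2\le2\|\hat p-p_\phi\|_2=O_p(n^{-1/2}).
$$

Compactness and identification give consistency. The inverse function theorem gives the rate wherever the determinant is nonzero. □

*Proof of Proposition 1.* Let $M$ be a large integer and put $L=(M+1)^J$. Choose smooth functions $\psi_1,\dots,\psi_L$ supported in disjoint balls in $\mathcal X$. Let each have integral zero, Lipschitz constant at most $\frac12$ and supremum norm $c_0L^{-1/d}\le\frac12$, with $c_0>0$ independent of $L$. For $a\in\mathbb R^L$ with $\max|a_l|=1$, the density

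$$
w_a=\Big(1+\sum_l a_l\psi_l\Big)\Big/|\mathcal X|
$$

belongs to $\mathcal W$.

There are at most $L-1$ nonzero vectors $m$ with $|m|\le M$. The Borsuk–Ulam theorem therefore gives an $a$ for which $w_a$ and $w_{-a}$ have the same $\lambda_m$ for all these $m$.

Uniformly in $a$ and $M$ we have $\sum_j\pi_j\le\varrho<1$, so $\sum_{|m|>M}\lambda_m\le C\varrho^M$ by (A·13). Samples of size $n$ from the two models can thus be coupled to agree with probability at least $1-2Cn\varrho^M$. This exceeds $\frac12$ when $M$ is a sufficiently large multiple of $\log n$.

The two densities are at distance $2c_0L^{-1/d}/|\mathcal X|$. Under at least one of them, any estimator therefore errs by half this distance or more with probability at least $\frac14$. □
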